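# Complete identification by instrumental variables in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most general instrumental-variable criteria for linear causal models let every instrument have its own conditioning set. No efficient way to apply them has been known, and several of the associated search problems are NP-hard. We show that the search is unnecessary. One minimal d-separator per node gives a basis of all conditional instruments for an outcome. Everything that these instruments jointly identify can therefore be found in time $O(nm)$, which is optimal on sparse graphs under the Strong Exponential Time Hypothesis. We then consider the recursive method, in which instruments and conditioning variables may be built from previously identified effects, and give a deterministic polynomial-time algorithm that is complete for it. The algorithm covers generalized instrumental sets, whose existence we prove NP-complete to decide, as well as quasi-instrumental sets, the half-trek criterion, auxiliary cutsets and the do-calculus.

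## 1 INTRODUCTION

A linear causal model describes each variable as a linear function of its direct causes plus an error term. Its graph has an edge $x\to y$ for each direct effect $\lambda_{xy}$ and an edge $x\leftrightarrow y$ for each pair of errors that may be correlated. The identification problem asks which effects are determined by the covariances of the variables. It can be decided in polynomial space [4] and approached by symbolic computation [7], but the usual tools are instrumental variables (IVs).

A node $z$ is a *conditional instrument* for $x\to y$ if some set $W$ of non-descendants of $y$ leaves $z$ d-connected to $x$, and d-separates $z$ from $y$ once the edge is deleted [11]. Then
$$\lambda_{xy}=\frac{\operatorname{Cov}(z,y\mid W)}{\operatorname{Cov}(z,x\mid W)}.$$
Often no single instrument exists, while several equations of this kind together determine the effect. This paper determines exactly what such equations identify and how quickly this can be found.

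### 1.1 Searching for instruments

Brito and Pearl [1] introduced *generalized instrumental sets*, which treat several edges into $y$ at once and give each instrument its own conditioning set. Chen, Pearl and Bareinboim [3] obtained further instruments, called *auxiliary variables*, by subtracting known effects from observed variables. *Quasi-instrumental sets* [2] combine the two ideas.

The obstacle to using these criteria is the choice of the conditioning sets. It is NP-complete to test whether a given node is a conditional instrument [17], or whether a given set is a generalized instrumental set [15]. Deciding whether an edge is identified by an instrumental set with one common conditioning set is also NP-hard [9].

Two lines of work avoid this obstacle. Van der Zander, Textor and Liśkiewicz [17] showed that a single conditional instrument can be found efficiently by conditioning only on ancestors. The linear-time separator algorithms of van der Zander and Liśkiewicz [16] reduce the time to $O(nm)$ for $n$ nodes and $m$ edges. That paper points to generalized instrumental sets as an apparently harder case.

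The second line uses network flows. It includes Tian's criterion based on regressions along a fixed variable order [14], the half-trek criterion [6], instrumental cutsets [9], and the auxiliary cutset algorithm ACID [10], which unified the efficient criteria preceding it. To our knowledge, no polynomial-time algorithm has been shown to cover generalized or quasi-instrumental sets. Nor was it known whether further combinations of conditioning and auxiliary variables would keep producing stronger criteria.

### 1.2 Our contribution

We first treat instruments among the observed variables. For an outcome $y$ there can be exponentially many valid pairs $(z,W)$. We prove that their regression residuals span the same space as the error terms of an explicit set of nodes, and that one call per node to the minimal separator algorithm of [16] gives a basis. The result is a necessary and sufficient criterion that can be evaluated for all edges into $y$ in time $O(nm)$ (Theorem 3.2).

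Our main result concerns the recursive method. A step may use *any* partial covariance that vanishes identically in the model, among variables whose coefficients are arbitrary polynomials in the direct effects. The only requirement is that earlier steps determine the instrument and the conditioning variables. We prove that the common solutions of all equations derivable in this way form an affine space, and that a deterministic $O(n^5)$ algorithm finds a graphical description of it (Theorem 5.3). This gives exact criteria for direct and total effects.

Two lower bounds complete the picture. Deciding whether a generalized instrumental set exists is NP-complete, even though our algorithm finds everything that such sets identify. Under the Strong Exponential Time Hypothesis (SETH), even a single conditional instrument cannot be found in truly subquadratic time.

The components of our recursive algorithm have precedents. Its flow network comes from [6]. Minimum cuts closest to the parents, and auxiliary variables that subtract effects transmitted through a cut, are due to Kumor et al. [9, 10]. We do not claim a graph on which it identifies more than ACID. The new result is completeness, which rests on a lemma about residuals obtained by differentiating with respect to the error covariances.

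Section 2 fixes notation. Section 3 presents the algorithm for observed instruments, and Section 4 proves the lemma on residuals and the correctness of that algorithm. Section 5 treats the recursive method. Section 6 contains consequences and the lower bounds, and Section 7 concludes.

## 2 PRELIMINARIES

Let $\mathcal G$ be a graph with node set $V$, where $n=|V|$, and with $m\ge n$ edges of the forms $\to$ and $\leftrightarrow$. There is no directed cycle. Two nodes may be joined by edges of both types.

We write $Pa(v)$ for the parents of $v$, $An(v)$ for $v$ and its ancestors, and $Sib(v)$ for **$v$ together with** its bidirected neighbors. For sets we take unions. The *districts* of $U\subseteq V$ are the connected components formed by the bidirected edges inside $U$.

A model on $\mathcal G$ consists of centered random variables satisfying
$$v=\sum_{p\in Pa(v)}\lambda_{pv}\,p+\varepsilon_v \qquad (v\in V).$$
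Its parameters are $\Lambda=(\lambda_{pv})$ and the positive definite covariance matrix $\Omega=(\omega_{uv})$ of the errors, where $\omega_{uv}=0$ unless $u\in Sib(v)$. The covariance matrix of the variables is $\Sigma$. A statement holds *generically* if it holds outside a null set of parameters. We write $f\equiv0$ if a rational function of the parameters vanishes identically.

The linear combinations of the variables form an $n$-dimensional space, with covariance as inner product. Both the variables and the errors are bases of it. They are related by $v=\sum_u\tau_{uv}\varepsilon_u$, where the *total effect* $\tau_{uv}$ is the sum, over directed paths from $u$ to $v$, of the products of their edge coefficients. For $A\subseteq V$ put
$$E(A)=\operatorname{span}\{\varepsilon_a : a\in A\}.$$

The *residual* $\operatorname{res}(Z\mid W)$ is $Z$ minus its orthogonal projection onto $\operatorname{span}W$. The partial covariance is $\operatorname{Cov}(Z,R\mid W)=\operatorname{Cov}(\operatorname{res}(Z\mid W),R)$.

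To define d-separation, we regard each bidirected edge as an unobserved common parent. We use two known facts.

- A set $W$ d-separates $u$ and $v$ iff $\operatorname{Cov}(u,v\mid W)\equiv0$ [11, 13].
- Algorithm FINDMINSEP [16] returns in time $O(n+m)$ an inclusion-minimal d-separator of $u$ and $v$ consisting of observed nodes, or $\bot$ if there is none. Every such separator lies in $An(\{u,v\})$.

For $A,T\subseteq V$ consider the following network with unit capacities. The source has an arc to a vertex $a_{\rm src}$ for each $a\in A$, and $t_{\rm out}$ has an arc to the sink for each $t\in T$. The other arcs are

- $a_{\rm src}\to u_{\rm in}$ for $a\in A$ and $u\in Sib(a)$,
- $u_{\rm in}\to u_{\rm out}$ for $u\in V$,
- $u_{\rm out}\to w_{\rm in}$ for each edge $u\to w$.

Let $\nu(A,T)$ be its maximum flow value. The next lemma is a special case of trek separation [13] (see also [6]). We include a short proof.

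**Lemma 2.1.** *The matrix $(\operatorname{Cov}(\varepsilon_a,t))_{a\in A,\,t\in T}$ has generic rank $\nu(A,T)$.*

*Proof.* By the Cauchy–Binet formula, its minor with rows $A'$ and columns $T'$ is $\sum_C\det\Omega_{A',C}\,\det\tau_{C,T'}$. The indices of a monomial of $\det\Omega_{A',C}$ form the multiset $A'+C$, so terms with different $C$ cannot cancel.

By the Lindström–Gessel–Viennot lemma, $\det\tau_{C,T'}\not\equiv0$ iff $C$ is linked to $T'$ by disjoint directed paths. Further, $\det\Omega_{A',C}\not\equiv0$ iff there is a bijection $\pi:A'\to C$ with $\pi(a)\in Sib(a)$ for all $a$. Necessity is clear. For sufficiency, replace the cycles of $\pi$ by fixed points. Then $\pi$ consists of loops and of paths from $A'\setminus C$ to $C\setminus A'$, and no other bijection has the same monomial.

Together, the two conditions describe an integral flow from $A'$ onto $T'$. □

## 3 CONDITIONAL INSTRUMENTS FROM MINIMAL SEPARATORS

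We begin with instruments among the observed variables. This case has a faster algorithm and shows the idea behind the general one. Fix an outcome $y$, and let $\overline{\mathcal G}$ be $\mathcal G$ without the directed edges into $y$.

**Definition 3.1.** An *instrument for $y$* is a pair $(z,W)$ such that $z\notin W$, no node of $W\cup\{z\}$ is a descendant of $y$, and $\operatorname{Cov}(z,\varepsilon_y\mid W)\equiv0$. It gives the linear equation
$$\operatorname{Cov}(z,y\mid W)=\sum_{p\in Pa(y)}\lambda_{py}\operatorname{Cov}(z,p\mid W).\tag{1}$$
An edge $x\to y$ is *identified by conditional instruments* if the system of all these equations generically determines $\lambda_{xy}$.

Here $y$ counts as its own descendant. In the model on $\overline{\mathcal G}$, the variable $y$ equals $\varepsilon_y$ and its non-descendants are unchanged. The covariance condition therefore says that $W$ d-separates $z$ and $y$ in $\overline{\mathcal G}$.

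The criteria of [1, 11] delete only the edges from some $X\subseteq Pa(y)$. Deleting more edges preserves d-separation, so their pairs are instruments in our sense. Their equation is (1) with the sum restricted to $X$. As both equations hold for all values of the $\lambda_{py}$, the omitted partial covariances vanish and the two equations coincide.

Let $D_u$ be the district of $An(u)$ containing $u$, and put
$$I=\{u:\ u\text{ is not a descendant of }y\text{ and }D_u\cap Sib(y)=\emptyset\}.$$

**Theorem 3.2.**

*(a) A non-descendant $u$ of $y$ can be d-separated from $y$ in $\overline{\mathcal G}$ iff $u\in I$.*

*(b) For each $u\in I$ choose any minimal such separator $W_u$. For all parameter values, the residuals $\operatorname{res}(u\mid W_u)$ form a basis of $E(I)$, and $E(I)$ contains the residual of every instrument for $y$.*

*(c) An edge $x\to y$ is identified by conditional instruments iff $\nu(I,Pa(y)\setminus\{x\})<\nu(I,Pa(y))$.*

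The proof is in Section 4. By (b), every equation (1) is a linear combination of those for the pairs $(u,W_u)$. This gives the following algorithm.

```
function FINDINSTRUMENTS(G, y)
    G' := G without the directed edges into y
    for all non-descendants u of y do
        W_u := FINDMINSEP(G', u, y)
    I := {u | W_u ≠ ⊥}
    X := {x ∈ Pa(y) | ν(I, Pa(y) \ {x}) < ν(I, Pa(y))}
    return X and the pairs (u, W_u) for u ∈ I
```

The separators take time $O(nm)$, and a maximum flow needs at most $n$ augmentations. Each parent is then tested by cancelling at most one flow path and searching for one augmenting path. The total time is $O(nm)$.

For an example, take the graph with edges
$$a\to c\to z,\quad a\to x_1\to y,\quad x_2\to y,\quad z\leftrightarrow a\leftrightarrow x_2,$$
and with $y\leftrightarrow c$, $y\leftrightarrow x_1$, $y\leftrightarrow x_2$. Here $I=\{a,z\}$, $W_a=\emptyset$ and $W_z=\{a,c\}$. The paths $a\leftrightarrow x_2$ and $z\leftrightarrow a\to x_1$ give a flow of value two, so both edges into $y$ are identified.

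The second path is blocked by $W_z$. The criterion of Brito and Pearl forbids this, and no generalized instrumental set covers $x_1\to y$. Theorem 3.2 shows that the blocking is harmless, because the two residuals span $E(\{a,z\})$ regardless.

## 4 SUPPORTS OF RESIDUALS

We state the main lemma for the larger class of variables needed in Section 5.

A *form* is an expression $F=\sum_v f_v(\Lambda)\,v$ whose coefficients are polynomials in the direct effects. Observed variables, errors and auxiliary variables are forms. For another vector $L$ of edge coefficients, put $F[L]=\sum_v f_v(L)\,v$. We write simply $F$ for $F[\Lambda]$.

Since total effects are polynomials, there are polynomials $a_u$ such that
$$F[L]=\sum_u a_u(L)\,\varepsilon_u[L]\quad\text{for every }L.\tag{2}$$
The *support* $\operatorname{supp}F$ is the set of $u$ with $a_u\not\equiv0$. For instance, $\operatorname{supp}v=An(v)$. The support of a set of forms is the union of their supports.

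Conditioning sets of forms are assumed generically linearly independent, since redundant members can be dropped. In the error basis, a residual of forms has coefficients that are rational in $(\Lambda,\Omega)$. We define its support in the same way.

**Lemma 4.1.** *Let $Z,R$ be forms and $W$ a set of forms. Put*
$$U=\operatorname{supp}(W\cup\{Z\}),\qquad S=\operatorname{supp}\operatorname{res}(Z\mid W),\qquad T=\operatorname{supp}\operatorname{res}(R\mid W).$$

*(a) $S$ is a union of districts of $U$.*

*(b) If $\operatorname{Cov}(Z,R\mid W)\equiv0$, then $T\cap Sib(S)=\emptyset$.*

*Proof.* In the error basis, let $\zeta$ and $\rho$ be the coefficient vectors of $Z$ and $R$, and let the columns of $M$ be those of the members of $W$. None of them depends on $\Omega$. Put $\Pi=M(M^\top\Omega M)^{-1}M^\top$, with $\Pi=0$ if $W$ is empty. The two residuals have coefficient vectors
$$r=\zeta-\Pi\Omega\zeta,\qquad q=\rho-\Pi\Omega\rho,$$
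and these satisfy $\Pi\Omega r=\Pi\Omega q=0$.

Let $\partial$ denote the derivative as $\Omega$ moves in a symmetric direction $\Delta$ permitted by the graph. From $\partial\Pi=-\Pi\Delta\Pi$ we obtain $\partial r=-\Pi\Delta r$ and $\partial q=-\Pi\Delta q$. Consequently
$$\partial(r^\top\Omega q)=r^\top\Delta q.\tag{3}$$

(a) Clearly $S\subseteq U$. Suppose that $s\leftrightarrow t$ with $s\in S$ and $t\in U\setminus S$, so that $r_t\equiv0$. If row $t$ of $M$ were identically zero, then $t\in\operatorname{supp}Z$ and $r_t=\zeta_t\not\equiv0$. So this row is generically nonzero, and generically $\Pi_{tt}>0$.

Take $\Delta=e_se_t^\top+e_te_s^\top$, where $e_s,e_t$ are unit vectors. Then $\Delta r=r_se_t$, and hence $\partial r_t=-\Pi_{tt}r_s\not\equiv0$. This contradicts $r_t\equiv0$.

(b) The hypothesis is $r^\top\Omega q\equiv0$, so (3) vanishes for every permitted $\Delta$. Let $s\in S$. The direction $e_se_s^\top$ gives $r_sq_s\equiv0$, so $q_s\equiv0$. If $s\leftrightarrow t$, the direction $e_se_t^\top+e_te_s^\top$ gives $r_sq_t+r_tq_s\equiv0$, so $q_t\equiv0$ as well. □

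*Proof of Theorem 3.2.* Let $(z,W)$ be an instrument for $y$, and apply Lemma 4.1 with $R=\varepsilon_y$. The set $U=An(W\cup\{z\})$ contains no descendant of $y$. Thus $\varepsilon_y$ has coefficient one in $\operatorname{res}(\varepsilon_y\mid W)$, and $y\in T$. By Lemma 4.1(b), $S\cap Sib(y)=\emptyset$. For $u\in S$ we have $An(u)\subseteq U$, so Lemma 4.1(a) gives $D_u\subseteq S$. Hence $S\subseteq I$, that is,
$$\operatorname{res}(z\mid W)\in E(I).\tag{4}$$
This holds for all parameters, because the residual is defined everywhere.

(a) If $u$ is separable from $y$, a minimal separator $W_u$ lies in $An(u)\setminus\{u\}$. So $\varepsilon_u$ has coefficient one in $\operatorname{res}(u\mid W_u)$, and (4) gives $u\in I$.

Conversely, let $u\in I$ and $W=An(u)\setminus\{u\}$. Then $\operatorname{span}W=E(W)$ and $\operatorname{res}(u\mid W)=\operatorname{res}(\varepsilon_u\mid W)$. Errors in different districts of $An(u)$ are orthogonal, so this residual lies in $E(D_u)$. It is therefore orthogonal to $\varepsilon_y$, and $W$ is a separator.

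(b) By (4), the chosen residuals lie in $E(I)$. The residual for $u$ is $\varepsilon_u$ plus a combination of errors of proper ancestors of $u$. In a topological order, their coefficient matrix is thus triangular with unit diagonal.

(c) By (b), the system (1) is equivalent to a consistent linear system with matrix $(\operatorname{Cov}(\varepsilon_u,p))_{u\in I,\,p\in Pa(y)}$. Such a system determines an unknown iff deleting its column lowers the rank. Now apply Lemma 2.1. □

## 5 GENERAL ALGORITHM

Identified effects can be used to build new instruments and new conditioning variables. We formalize this without prescribing how they are built or how their validity is certified.

**Definition 5.1.** Let $(Z_i,R_i,W_i)_{i=1}^k$ be a sequence in which $Z_i,R_i$ are forms and $W_i$ is a set of forms. Given the true parameters, let $\mathcal S_0$ be the set of all vectors of edge coefficients, and put
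$$\mathcal S_i=\{L\in\mathcal S_{i-1}:\ \operatorname{Cov}(Z_i,R_i[L]\mid W_i)=0\},$$
with covariances taken under the true $\Sigma$. The sequence is a *derivation* if for every $i$:

- **(D1)** $\operatorname{Cov}(Z_i,R_i\mid W_i)\equiv0$.
- **(D2)** Generically, each $F\in W_i\cup\{Z_i\}$ is *constant on* $\mathcal S_{i-1}$, meaning that $F[L]=F[\Lambda]$ for all $L\in\mathcal S_{i-1}$.

A direct or total effect is *IV-identifiable* if, for some derivation, it is generically constant on $\mathcal S_k$.

Generically, (D1) ensures that $\Lambda\in\mathcal S_i$, and (D2) ensures that $\mathcal S_i$ is determined by $\Sigma$. There is no bound on the length of a derivation or on the degrees of its forms, and its equations may be nonlinear in $L$.

Our algorithm keeps, for each node $v$, a set $A_v$ disjoint from $Sib(v)$ whose errors serve as instruments for $v$. These sets define
$$\mathcal A=\{L:\ \varepsilon_v[L]\perp E(A_v)\text{ for all }v\},\qquad N_v=\operatorname{span}Pa(v)\cap E(A_v)^\perp .$$
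Since $\varepsilon_v\perp E(A_v)$, we have
$$L\in\mathcal A\iff \varepsilon_v[L]-\varepsilon_v\in N_v\ \text{ for all }v.\tag{5}$$
These differences can be chosen independently for different $v$, so $\mathcal A$ is a product of affine spaces.

Let $B_v$ be the set of nodes $u$ such that, generically, some element of $N_v$ has a nonzero $\varepsilon_u$-coefficient. These are the errors that cannot yet be separated from $\varepsilon_v$. Note that $B_v\subseteq An(v)\setminus\{v\}$.

**Lemma 5.2.** *Take a maximum flow in the network for $(A_v,Pa(v))$. Then $u\in B_v$ iff the sink is reachable from $u_{\rm in}$ in the residual network. Generically, $N_v\subseteq E(B_v)$.*

*Proof.* Add to $\mathcal G$ a node $u'$ whose only edge is $u'\leftrightarrow u$. The covariance of $\varepsilon_{u'}$ with a combination of the old variables is $\omega_{u'u}$ times its $\varepsilon_u$-coefficient. So this coefficient vanishes on all of $N_v$ iff the row for $\varepsilon_{u'}$ does not raise the rank of $(\operatorname{Cov}(\varepsilon_a,p))_{a\in A_v,\,p\in Pa(v)}$.

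By Lemma 2.1, either the rank generically rises or it generically does not. The first case occurs iff a new source arc leading to $u_{\rm in}$ creates an augmenting path. □

Call $U\subseteq V$ *closed* if $B_u\subseteq U$ for all $u\in U$. Unions of closed sets are closed, so the following algorithm is well defined.

```
function IVCLOSURE(G)
    A_v := ∅ for all v
    repeat
        for all v do compute B_v from A_v by Lemma 5.2
        for all v do A_v := the largest closed set disjoint from Sib(v)
    until no A_v has changed
    return all sets A_v and B_v
```

**Theorem 5.3.** IVCLOSURE *runs in time $O(n^5)$, and its output has the following properties.*

*(a) There is a derivation, with all $W_i$ empty, whose final solution set is generically $\mathcal A$.*

*(b) The final solution set of every derivation generically contains $\mathcal A$.*

*(c) A direct effect $\lambda_{xy}$ is IV-identifiable iff $\nu(A_y,Pa(y)\setminus\{x\})<\nu(A_y,Pa(y))$.*

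*(d) A total effect $\tau_{xy}$ is IV-identifiable iff $x\notin B_v$ for all $v\in An(y)$.*

The proof uses three lemmas on closed sets. For $c\in U\subseteq V$, let $c^U$ be the unique element of $E(U)$ whose coefficient, in the basis of variables, is one at $c$ and zero at the other nodes of $U$. Explicitly,
$$c^U=\sum_{u\in U}\tau^U_{uc}\,\varepsilon_u,$$
where $\tau^U$ denotes total effects in the subgraph induced by $U$. Thus $c^U$ is a form, its support consists of the ancestors of $c$ in that subgraph, and the forms $c^U$ with $c\in U$ are a basis of $E(U)$.

**Lemma 5.4.** *Let $U$ be closed. Generically, $\operatorname{span}\{\varepsilon_u[L]:u\in U\}=E(U)$ for all $L\in\mathcal A$, and each form $c^U$ is constant on $\mathcal A$.*

*Proof.* By (5), $\varepsilon_u[L]\in\varepsilon_u+E(B_u)\subseteq E(U)$ for $u\in U$. These $|U|$ vectors are linearly independent, which gives the first claim. The second follows because $c^U[L]$ is determined by their span. □

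**Lemma 5.5.** *If a form $F$ is generically constant on $\mathcal A$, then $\operatorname{supp}F$ is closed.*

*Proof.* Let $U=\operatorname{supp}F$ and $v\in U$. Fix generic parameters and any $h\in N_v$. By (5), for each real $\theta$ there is $L_\theta\in\mathcal A$ with $\varepsilon_v[L_\theta]=\varepsilon_v+\theta h$ and all other errors unchanged. By (2),
$$F=F[L_\theta]=\sum_{u\in U}a_u(L_\theta)\,\varepsilon_u+\theta\,a_v(L_\theta)\,h .$$
Both $F$ and the sum lie in $E(U)$. Since $a_v(\Lambda)\ne0$, a small $\theta\neq0$ shows that $h\in E(U)$. Hence $B_v\subseteq U$. □

These two lemmas hold in every round. The third uses termination.

**Lemma 5.6.** *For the output of* IVCLOSURE*, every union of districts of a closed set is closed.*

*Proof.* Let a closed set $U$ be partitioned into $S$ and $S'$, with no bidirected edge between the parts. Fix a topological order, and let a subscript $<v$ denote the part of a set that precedes $v$. We show by induction that, for each $v\in U$, the set $B_v$ lies in the same part as $v$.

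By symmetry, let $v\in S$. The induction hypothesis makes $S'_{<v}$ closed. It is also disjoint from $Sib(v)$, so termination gives $S'_{<v}\subseteq A_v$. Hence $N_v\perp E(S'_{<v})$. As $U$ is closed, generically
$$N_v\subseteq E(U_{<v})=E(S_{<v})\oplus E(S'_{<v}).$$
This sum is orthogonal, so $N_v\subseteq E(S_{<v})$ and $B_v\subseteq S$. □

*Proof of Theorem 5.3.* Enlarging $A_v$ shrinks $B_v$, and shrinking the sets $B_v$ keeps closed sets closed. So the sets $A_v$ only grow, and there are at most $n^2+1$ rounds. If flows are kept between rounds, each node needs at most $n$ augmentations overall. The remaining work for one node in one round is a constant number of graph searches, each taking time $O(n^2)$. This gives the time bound.

(a) We use induction on the rounds. Initially $\mathcal A=\mathcal S_0$. Suppose a derivation yields the current $\mathcal A$, and let $U$ be the next value of $A_v$. Append the triples $(c^U,\varepsilon_v,\emptyset)$ for $c\in U$. They satisfy (D1) because $U\cap Sib(v)=\emptyset$, and (D2) by Lemma 5.4. Their equations say that $\varepsilon_v[L]\perp E(U)$. Doing this for all $v$ yields the next $\mathcal A$.

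(b) Suppose that generically $\mathcal A\subseteq\mathcal S_{i-1}$, and let $(Z,R,W)$ be the next triple. Define $U,S,T$ as in Lemma 4.1.

By (D2), $Z$ and the members of $W$ are constant on $\mathcal A$, so $U$ is closed by Lemma 5.5. By Lemmas 4.1(a) and 5.6, $S$ is closed too. By (D1) and Lemma 4.1(b), $S$ is disjoint from $Sib(t)$ for every $t\in T$. Termination therefore gives
$$S\subseteq A_t\qquad\text{for all }t\in T.\tag{6}$$

Fix generic parameters and let $L\in\mathcal A$. The set $W[L]=W$ is linearly independent, so the residual of $R$ on $W$ is also defined at the parameter point $(L,\Omega)$. Its coefficients outside $T$ vanish there. This yields a relation between linear combinations of the variables that does not involve any inner product:
$$R[L]\in\operatorname{span}W+\operatorname{span}\{\varepsilon_t[L]:t\in T\}.\tag{7}$$

Now return to the true covariances. The residual $\operatorname{res}(Z\mid W)$ is orthogonal to $W$. It lies in $E(S)$, so by (6) and the definition of $\mathcal A$ it is orthogonal to $\varepsilon_t[L]$ for all $t\in T$. By (7) it is orthogonal to $R[L]$. Thus $L\in\mathcal S_i$, which completes the induction.

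By (a) and (b), an effect is IV-identifiable iff it is generically constant on $\mathcal A$. It remains to express this graphically.

(c) On $\mathcal A$, the coefficients of the edges into $y$ range over the solutions of a linear system with matrix $(\operatorname{Cov}(\varepsilon_a,p))_{a\in A_y,\,p\in Pa(y)}$. The claim follows as in Theorem 3.2(c).

(d) We may assume $x\in An(y)$, since otherwise $\tau_{xy}=0$ and the condition holds. Suppose that $x\notin B_v$ for all $v\in An(y)$, and let $L\in\mathcal A$. By (5), for each such $v$ the $\varepsilon_x$-coefficient of $\varepsilon_v[L]$ is one if $v=x$ and zero otherwise. Comparing $\varepsilon_x$-coefficients in $y=\sum_{v\in An(y)}\tau_{vy}(L)\,\varepsilon_v[L]$ gives $\tau_{xy}(\Lambda)=\tau_{xy}(L)$.

Conversely, let $x\in B_v$ with $v\in An(y)$. Choose $h\in N_v$ with $\varepsilon_x$-coefficient $h_x\ne0$, and let $L\in\mathcal A$ change only $\varepsilon_v$, to $\varepsilon_v+h$. Then $y=\sum_u\tau_{uy}\varepsilon_u[L]-\tau_{vy}h$, and $h$ involves only unchanged errors. Hence $\tau_{xy}(L)=\tau_{xy}-\tau_{vy}h_x$, which generically differs from $\tau_{xy}$. □

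Part (a) also computes the identified effects from a generic $\Sigma$. In each round, take any solution $L$ of the current linear equations and use the variables $c^U[L]$ as the next instruments.

## 6 APPLICATIONS

### 6.1 Earlier criteria

The following methods obtain their formulas by solving equations allowed by Definition 5.1. Consequently, IVCLOSURE identifies everything that they identify, alone or in any recursive combination.

| Method | Instrument $Z$ | Conditioning set $W$ |
|---|---|---|
| Conditional IVs [11], generalized instrumental sets [1] | a node | nodes |
| Half-trek criterion [6] | a node, or an identified error | empty |
| Auxiliary variables [3], instrumental cutsets [9] | a node minus identified direct effects | empty |
| Quasi-instrumental sets [2] | a node minus identified direct effects | nodes |
| Auxiliary cutsets [10] | a node minus identified effects of a cut | empty |

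In each case, $R$ is the outcome minus a combination of other variables whose coefficients are direct effects or sums over directed paths.

The do-calculus is covered as well. Let $Y^*$ be the set of ancestors of $y$ after deleting $x$. By [8, 12], $P(y\mid do(x))$ is nonparametrically identifiable iff every district of $Y^*$ can be reached from $V$ by repeatedly passing to a district or to an ancestral subset of the current induced subgraph.

**Corollary 6.1.** *If $P(y\mid do(x))$ is nonparametrically identifiable, then $\tau_{xy}$ is IV-identifiable.*

*Proof.* The set $V$ is closed, and districts of closed sets are closed by Lemma 5.6. An ancestral subset of the subgraph induced by a closed set $U$ is a union of supports of forms $c^U$. It is therefore closed by Lemmas 5.4 and 5.5. Hence $Y^*$ is closed, and $x\notin B_v$ for $v\in Y^*$. Every other $v\in An(y)$ lies in $An(x)$, so again $x\notin B_v$. Apply Theorem 5.3(d). □

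### 6.2 Certificates of non-identifiability

The output also shows which assumptions the instruments leave unused. Let $\mathcal G^+$ arise from $\mathcal G$ by adding $u\leftrightarrow v$ for all distinct $u,v$ with $u\notin A_v$ and $v\notin A_u$.

**Proposition 6.2.** *For generic parameters of $\mathcal G$, the set $\mathcal A$ consists exactly of the edge coefficients of the models on $\mathcal G^+$ with covariance matrix $\Sigma$. In particular, if $\mathcal G^+=\mathcal G$, then every generically identifiable effect is IV-identifiable.*

*Proof.* A vector $L$ belongs to such a model iff $\varepsilon_u[L]\perp\varepsilon_v[L]$ whenever $u\in A_v$. Every $L\in\mathcal A$ has this property by Lemma 5.4, since $A_v$ is closed.

Conversely, let $L$ have the property, and suppose it satisfies the equations of the current round. Let $U$ be the next value of $A_v$, which is contained in the final one. By Lemma 5.4, the $\varepsilon_u[L]$ with $u\in U$ span $E(U)$. So $\varepsilon_v[L]\perp E(U)$, and induction gives $L\in\mathcal A$. □

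### 6.3 The cost of finding instruments

Let $X=\{x_1,\dots,x_k\}\subseteq Pa(y)$. A *generalized instrumental set* [1] for $X$ and $y$ consists of triples $(z_i,W_i,\pi_i)$, $i=1,\dots,k$, for some numbering of $X$, such that:

1. Neither $z_i$ nor any node of $W_i$ is a descendant of $y$, and $\pi_i$ is a collider-free path from $z_i$ that ends with $x_i\to y$.
2. $W_i$ d-separates $z_i$ and $y$ once the edges $X\to y$ are deleted, and $W_i$ does not block $\pi_i$.
3. For $i<j$, the node $z_j$ is not on $\pi_i$. If $v\neq y$ lies on both paths, then the part of $\pi_i$ after $v$ and the part of $\pi_j$ before $v$ both have an arrowhead at $v$.

Testing given instruments is NP-complete [15]. We show that the problem stays hard when the instruments may be chosen freely.

**Proposition 6.3.** *Given $\mathcal G$, $X$ and $y$, it is NP-complete to decide whether a generalized instrumental set exists.*

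*Proof.* Membership in NP is clear. We reduce from the NP-complete problem of linking distinct terminals $s_i$ to $t_i$, for $i=1,\dots,\ell$, by node-disjoint directed paths in a DAG $H$ [5]. Extend $H$ as follows.

- For each node $h$ of $H$, add a node $x_h$ with $h\leftrightarrow x_h$.
- For each $i$, add nodes $x_i,c_i,z_i$ with $t_i\to x_i$, $c_i\to z_i\leftrightarrow s_i$, and $t_j\to c_i$ for all $j\ne i$.
- Let $X$ consist of all $x_h$ and $x_i$. Add $y$, with $x\to y$ and $x\leftrightarrow y$ for $x\in X$, and with $c_i\leftrightarrow y$ for all $i$.

Suppose the disjoint paths exist. List first the triples $(h,\emptyset,\,h\leftrightarrow x_h\to y)$. Then list each $z_i$, with $W_i=\{c_i\}\cup\{t_j:j\ne i\}$ and the path $z_i\leftrightarrow s_i\to\cdots\to t_i\to x_i\to y$. Conditions 1 and 3 hold, and $W_i$ does not block its path.

To check separation, delete the edges $X\to y$. Every path from $y$ into $H$ now has a collider, so the empty set separates $h$ from $y$. A path from $y$ to $z_i$ that starts with $y\leftrightarrow c_i$ is blocked at $c_i$ or at the following $t_j$. Every other such path has a collider in $X$, or at $c_j$ or $z_j$ with $j\neq i$. None of these nodes is an ancestor of $W_i$. So condition 2 holds.

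Conversely, suppose a generalized instrumental set exists. Its instruments are distinct, and none is a bidirected neighbor of $y$. By counting, they are exactly the nodes of $H$ and the $z_i$.

The path ending with $x_h\to y$ contains $h\leftrightarrow x_h$. If it did not start at $h$, condition 3 would place it after the path starting at $h$ and would make $h$ a collider on it. So it starts at $h$, and the remaining paths start at the $z_i$.

The conditioning set of $z_i$ contains $c_i$, because of the path $z_i\leftarrow c_i\leftrightarrow y$. The path of $z_i$ therefore has the shape $z_i\leftrightarrow s_i\to\cdots\to t_j\to x_j\to y$, with its middle part in $H$. If $j\ne i$, then $z_i\leftrightarrow s_i\to\cdots\to t_j\to c_i\leftrightarrow y$ is open, contrary to condition 2. So $j=i$. By condition 3, these directed paths in $H$ are disjoint. □

On these graphs, the flow in Theorem 3.2 reaches all of $X$ as soon as the $s_i$ can be linked to the $t_i$ in any order. The hardness comes from requiring that $W_i$ not block $\pi_i$, which identification does not need.

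Minimal separators can be found in linear time, but the next result indicates that instruments cannot. In the Orthogonal Vectors problem we are given $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\{0,1\}^d$ and ask whether $\alpha_i\cdot\beta_j=0$ for some $i,j$. Under SETH, for $d=\lceil\log^2N\rceil$ this cannot be decided in time $O(N^{2-\delta})$ for any $\delta>0$ [20].

**Proposition 6.4.** *Under SETH, for no $\delta>0$ can one decide in time $O((n+m)^{2-\delta})$ whether an edge $x\to y$ has a conditional instrument, or whether it is identified by conditional instruments.*

*Proof.* Take nodes $a_1,\dots,a_N$, $u_1,\dots,u_d$, $z_1,\dots,z_N$, $x$ and $y$. Add $a_i\to u_l$ if coordinate $l$ of $\alpha_i$ is one, and $u_l\to z_j$ if coordinate $l$ of $\beta_j$ is one. Add further
$$x\to y,\qquad x\leftrightarrow y\leftrightarrow a_1\leftrightarrow a_2\leftrightarrow\cdots\leftrightarrow a_N,\qquad a_N\leftrightarrow z_j\leftrightarrow x\quad\text{for all }j.$$
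The graph has size $O(Nd)$. Since $Pa(y)=\{x\}$, the two questions coincide. By Theorem 3.2, the answer is positive iff $\nu(I,\{x\})=1$. As $x$ has no parents and $x\notin I$, this means that some $z_j$ lies in $I$.

Now $z_j\notin I$ iff $a_1\in D_{z_j}$. This holds iff every $a_i$ is an ancestor of $z_j$, that is, iff $\beta_j$ is orthogonal to no $\alpha_i$. □

So the $O(nm)$ bound of [16] for one instrument is essentially optimal on sparse graphs, and FINDINSTRUMENTS handles all systems of conditional instruments within the same bound.

## 7 CONCLUSIONS AND DISCUSSION

We have characterized the direct and total effects that instrumental variables identify in acyclic linear models, and shown that they can be found in polynomial time. For observed instruments, one arbitrary minimal separator per node suffices. For the recursive method, no conditioning set or auxiliary variable within Definition 5.1 improves on IVCLOSURE.

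Completeness here refers to that definition, not to generic identifiability by arbitrary means. The determinantal formulas of [19] and the algorithm for tree-shaped models in [18] use equations of other types. Proposition 6.2 shows where any such gain must come from: the assumptions $\omega_{uv}=0$ for which $u\notin A_v$ and $v\notin A_u$.

We have not tried to optimize the $O(n^5)$ bound. It also remains open whether a complete polynomial-time algorithm exists for models with feedback, where the topological induction in Lemma 5.6 is not available.
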